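# An exponential barrier for single-pass Tucker approximation of symmetric tensors with shared sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear Nyström method builds a Tucker approximation of a tensor of order $d$ from sketches collected in one pass. For a symmetric tensor, using the same sketching matrix in every mode preserves symmetry and, at fixed width, reduces the core sketch to a size polynomial in $d$. This suggests that symmetry may remove the curse of dimensionality from the method.

We prove that it does not. Let $n\ge d^2$ be the mode size and $r\le n/2$ the target multilinear rank. Consider any nonadaptive method whose data are contractions with one sketching matrix each, possibly leaving one mode free. To come within a constant factor of the best Frobenius error, it needs $\Omega(nr\,2^d/\sqrt d)$ entries, whatever the number, widths and distribution of the matrices, and whatever the reconstruction. If the factor matrix is disclosed after sketching, $\Omega(2^d/\sqrt d)$ entries are still needed, even when the core is a single number. When $nr\ge\binom{r+d-1}{d}$, the first bound is attained up to a factor $O(\log d)$ by contractions with complex Gaussian vectors and an inefficient reconstruction. For fixed $r$, the second is attained up to the same factor by weighted least squares.

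## 1. Introduction

Low-rank formats make tensors manageable by replacing their entries with a much smaller set of parameters. For the Tucker format the saving is only partial, since a tensor of order $d$ and multilinear rank $(r,\dots,r)$ has a core with $r^d$ entries. Symmetric tensors, which arise as moments and as higher derivatives [14], are an exception. They need one $n\times r$ factor and a core with only
$$N_r:=\binom{r+d-1}{d}\le (d+1)^{r-1}$$
distinct entries. For fixed rank, the representation has polynomial size.

When the data arrive as a stream, the approximation has to be computed from linear sketches fixed in advance. For matrices this is done by the generalized Nyström method [20]. Bucci and Robol [4] extended it to the *multilinear Nyström* (MLN) approximant
$$\widehat{\mathcal A}=\big(\mathcal A\times_{i=1}^d Y_i^T\big)\times_{i=1}^d \mathcal A_iX_i\,(Y_i^T\mathcal A_iX_i)^\dagger ,\tag{1.1}$$
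where $\mathcal A_i$ is the mode-$i$ matricization and $X_i,Y_i$ are random. They proved accuracy and stability bounds whose constants are exponential in $d$. With independent Gaussian $Y_i$ that are more than twice as wide as the $X_i$, the analysis of Sun et al. [23] avoids such constants, but the core sketch has exponential size. Sequential and structured variants are studied in [3, 12].

In their last experiment, Bucci and Robol apply (1.1) to a symmetric tensor with $X_i=X$ and $Y_i=Y$ for all $i$. The output is then symmetric, and the core sketch has $\binom{s+d-1}{d}$ distinct entries if $Y$ has $s$ columns. They observe exponential error growth, but for a deliberately unfavorable pairing of sketch and tensor. It is natural to ask whether a better distribution, many shared sketches in place of one, or a better reconstruction would give a quasi-optimal method of polynomial size.

Earlier work does not answer this question. Kızıldağ [15] shows that, at fixed order, $O(nr)$ random measurements $\langle\mathcal A,x^{\otimes d}\rangle$ identify any tensor of symmetric CP rank exactly $r$, and leaves perturbed data open. Hao, Zhang and Cheng [11] treat sparse tensors of order three under statistical noise. For $d=2$, Chen et al. [5] give nuclear-norm guarantees for a shared sketch, and Epperly and Webber [9] give sharp lower bounds for generalized Nyström. Meyer, Swartworth and Woodruff [19] prove exponential lower bounds for trace and norm estimation from Kronecker queries, assuming that the queries are well conditioned.

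In this work we show that the answer is negative, and we identify the price. It is governed by
$$B_d:=\frac{d!}{\Gamma(1+d/2)^2}\sim\sqrt{\frac{2}{\pi d}}\;2^d,$$
which equals $\binom d{d/2}$ for even $d$. Let $m^*$ be the least number of nonadaptive measurements $\langle\mathcal A,x^{\otimes d}\rangle$, with $x$ real or complex, from which every symmetric tensor can be approximated, with probability $2/3$, within twice its best symmetric rank-$r$ error. If $n\ge\max\{d^2,2r\}$ and $nr\ge N_r$, then
$$c\,nr\,B_d\;\le\; m^*\;\le\; C\,nr\,B_d\log d,\tag{1.2}$$
with absolute constants $c,C>0$. The lower bound needs no conditioning assumption. It also holds for shared sketches of any width, and it stays exponential if each contraction uses up to $\alpha d$ different matrices, for fixed $\alpha<1$. Dense Gaussian measurements, in contrast, suffice in number $O((nr+N_r)\log d)$. To our knowledge, no lower bound exponential in $d$ at fixed rank was known for this problem.

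The lower bound combines two known tools: the dimension of a space of partial derivatives, as used in algebraic complexity [21], and Gaussian signal-plus-noise instances, as used in sparse recovery [22]. The new ingredient is a perturbation that shares about half of its linear factors with the signal. The upper bound turns an inequality of Lieb and Solovej [17] into an unbiased estimator, which we use in a median-of-means tournament [8, 16, 18]. Reusing one set of random measurements for many linear functionals is also the idea behind classical shadows [13].

## 2. Preliminary concepts and notation

Throughout, $d\ge2$ and $1\le r<n$. We identify a real symmetric tensor $\mathcal A$ with the form $f(x)=\langle\mathcal A,x^{\otimes d}\rangle$, and write $\mathcal H_d$ for the space of real forms of degree $d$ in $n$ variables. We set $\ell_y(x)=y^Tx$.

We use the Fischer inner product $[f,g]=f(\partial)g$ and its norm $\|\cdot\|$. This product is invariant under orthogonal changes of variables. Monomials are orthogonal, with $\|x^\alpha\|^2=\alpha!$, and
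$$\|f\|^2=d!\,\|\mathcal A\|_F^2 .$$
Ratios of errors are therefore the same in the two norms. The orthogonal projection onto a subspace $V$ is $P_V$.

We will use the standard identities
$$[gq,\varphi]=[q,g(\partial)\varphi],\qquad \langle\mathcal A,y_1\otimes\dots\otimes y_d\rangle=\frac{[f,\ell_{y_1}\cdots\ell_{y_d}]}{d!},\qquad \mathbb E|f(\zeta)|^2=\|f\|^2 .\tag{2.1}$$
In the last one, $\zeta\in\mathbb C^n$ is a standard complex Gaussian vector, normalized by $\mathbb E|\zeta_i|^2=1$. The bracket is extended bilinearly to complex forms.

A symmetric tensor has multilinear rank at most $(r,\dots,r)$ exactly when its form is a polynomial in $r$ linear forms. We denote this closed set by $\mathcal T_r$ and put
$$\varepsilon_r(f)=\min_{g\in\mathcal T_r}\|f-g\|.$$
Allowing nonsymmetric competitors can only lower this benchmark, and by at most a factor $\sqrt d$ [7]. Our lower bounds thus apply to that benchmark too.

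If $U\in\mathbb R^{n\times r}$ has orthonormal columns, we write $f_U(x)=f(UU^Tx)$. This is the orthogonal projection of $f$ onto the forms in $U^Tx$.

Finally, we fix
$$j=\lfloor d/2\rfloor+1,\qquad h=d-j,$$
and record that
$$\binom{d-2}{j-2}\ge\frac{B_d}{4}.\tag{2.2}$$
For even $d$, we have $B_d=\frac{4(d-1)}d\binom{d-2}{j-2}$. For odd $d$, the inequality $\Gamma(x+\frac12)^2\le x\,\Gamma(x)^2$ at $x=1+d/2$ gives
$$B_d\le\frac{d+2}{d+1}\binom d{\lfloor d/2\rfloor}=\frac{4d(d+2)}{(d+1)^2}\binom{d-2}{j-2}.$$

## 3. Sketching symmetric tensors by contractions

This section specifies the methods to which our bounds apply.

**Definition 3.1.** A *single-pass method* draws a subspace $L\subset\mathcal H_d$ independently of its input, observes $P_Lf$, and returns $\hat f\in\mathcal H_d$. The reconstruction is an arbitrary, possibly randomized, measurable function of $L$ and $P_Lf$. We consider two problems.

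- In the *full problem*, the benchmark is $\varepsilon=\varepsilon_r(f)$.
- In the *core problem*, the input also contains a matrix $U\in\mathbb R^{n\times r}$ with orthonormal columns. It is disclosed after $L$ is drawn, and the benchmark is $\varepsilon=\|f-f_U\|$.

The method is *$K$-accurate* if, for every input, $\|f-\hat f\|\le K\varepsilon$ with probability at least $2/3$. It is *$K$-accurate in mean square* if $\mathbb E\|f-\hat f\|^2\le K^2\varepsilon^2$ for every input.

The output need not have low rank. Requiring it to be symmetric is no restriction, since symmetrization cannot increase the error.

The core problem isolates the second stage of MLN. When the matrices involved have full column rank, (1.1) with shared sketches applies $U(Y^TU)^\dagger Y^T$ to every mode, where $U$ is an orthonormal basis for the range of $\mathcal A_1X$. The matrix $Y$ must be chosen before $U$ is known.

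**Definition 3.2.** Let $Y_1,\dots,Y_p$ be real or complex matrices with $n$ rows and $s_1,\dots,s_p$ columns, and let $d_1\ge\dots\ge d_p\ge1$ sum to $d$. The associated *contraction* multiplies $d_i$ modes of $\mathcal A$ by $Y_i^T$, for each $i$. Its *size* and its *multiplicity* are
$$\prod_{i=1}^p\binom{s_i+d_i-1}{d_i}\qquad\text{and}\qquad\prod_{i=2}^p(d_i+1).$$
The size counts the entries up to symmetry, and it is doubled if the matrices are complex.

An evaluation $f(x)$ and a shared core sketch $\mathcal A\times_{i=1}^dY^T$ have multiplicity $1$. A structured factor sketch $\mathcal A\times_{i=2}^dY^T$, for example a gradient of $f$, corresponds to $Y_2=I_n$ and $d_2=1$, and has multiplicity $2$.

Our lower bound depends on the measurements only through the space of their derivatives of order $h$,
$$L'=\operatorname{span}\{g(\partial)\varphi:\ g\in\mathcal H_h,\ \varphi\in L\}\subset\mathcal H_j .$$
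For contractions this space is small.

**Lemma 3.3.** *If $L$ is generated by contractions of total size $m$, each of multiplicity at most $\kappa$, then $\dim L'\le\kappa m$.*

*Proof.* By subadditivity of dimension, it suffices to treat one contraction. By (2.1), $L$ is spanned by the real and imaginary parts of products of $d$ linear forms, of which $d_i$ are given by columns of $Y_i$. A derivative of order $h$ of such a product is a linear combination of its subproducts with $j$ factors.

Group these subproducts by the numbers $j_i\le d_i$ of factors taken from each $Y_i$. Since $j_1$ is determined by $j_2,\dots,j_p$, there are at most $\kappa$ groups. Each group has at most
$$\prod_i\binom{s_i+j_i-1}{j_i}\le\prod_i\binom{s_i+d_i-1}{d_i}$$
elements. Taking real and imaginary parts at most doubles the count. ∎

## 4. Lower bounds

The hard inputs have a signal and a perturbation that are both divisible by $\ell_u^h$, for a random unit vector $u$. Once this common factor is removed, the perturbation is distributed like a superposition of rotated copies of the signal, so the sketch cannot separate the two. Restoring the factor enlarges the squared norm of the signal about $B_d$ times more than that of the perturbation.

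### 4.1. Two auxiliary results

The first lemma quantifies this unequal enlargement.

**Lemma 4.1.** *Let $u\in\mathbb R^n$ be a unit vector and $\psi\in\mathcal H_j$.*

*(a) If $\ell_u^{\,j-2}$ divides $\psi$, then $\|\ell_u^h\psi\|^2\ge\frac14h!\,B_d\|\psi\|^2$.*

*(b) If $n\ge d^2$, $\psi$ is a fixed form in at most three variables, and $u$ is uniform on the sphere, then $\mathbb E\|\ell_u^h\psi\|^2\le3\,h!\,\|\psi\|^2$.*

*Proof.* Take orthonormal coordinates in which $\ell_u$ is the first variable. Write $\psi=\sum_i\psi_i$, where $\psi_i$ has degree exactly $i$ in that variable. By orthogonality of monomials,
$$\|\ell_u^h\psi\|^2=h!\sum_i\binom{h+i}{h}\|\psi_i\|^2.\tag{4.1}$$
In case (a), only terms with $i\ge j-2$ occur. For these, $\binom{h+i}h\ge\binom{d-2}{j-2}$, and the claim follows from (2.2).

For (b), let $W$ be a coordinate subspace of dimension three such that $\psi(x)=\psi(P_Wx)$, and let $D=(I+huu^T)^{1/2}$. Since $\binom{h+i}h\le(1+h)^i$, identity (4.1) gives
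$$\|\ell_u^h\psi\|^2\le h!\sum_i(1+h)^i\|\psi_i\|^2=h!\,\|\psi\circ D\|^2 .$$
The tensor of $\psi\circ D$ is obtained from that of $\psi$ by applying $DP_W$ to all $j$ modes, and $\|DP_W\|_2^2=1+h\|P_Wu\|_2^2$. Because $hj\le d^2/4\le n/4$, we obtain
$$\|\ell_u^h\psi\|^2\le h!\,\exp\!\big(\tfrac n4\|P_Wu\|_2^2\big)\|\psi\|^2 .$$
For every integer $q\ge0$,
$$\mathbb E\|P_Wu\|_2^{2q}=\frac{\mathbb E(\chi_3^2)^q}{\mathbb E(\chi_n^2)^q}\le\frac{\mathbb E(\chi^2_3)^q}{n^q}.$$
Hence the exponential has expectation at most $\mathbb E\exp(\chi_3^2/4)=2^{3/2}<3$. ∎

We now define the random instance. Let $S\subset\mathcal H_j$ be spanned by $k\ge1$ distinct monomials, all divisible by $x_1^{j-2}$. Let $R$ be a Haar orthogonal matrix and set $z=R^Tx$. Denote by $S_R$ the span of the same monomials in the variables $z$, and put $\Sigma=\mathbb E P_{S_R}$. For a parameter $\tau>0$, draw
$$\nu\sim\mathcal N(0,\Sigma/k),\qquad\sigma\sim\mathcal N(0,\tau^2P_{S_R}).\tag{4.2}$$
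Here $\nu$ is independent of $(R,\sigma)$, and the law of $\sigma$ is conditional on $R$.

The operator $\Sigma/k$ is the second moment of a uniformly chosen normalized monomial of $S$, rotated by an independent copy of $R$. Each such monomial involves at most three variables, and $\|z_1^h\nu\|^2$ is a quadratic function of $\nu$. Lemma 4.1(b) therefore gives
$$\mathbb E\|z_1^h\nu\|^2\le3\,h!\qquad\text{if }n\ge d^2 .\tag{4.3}$$

The second lemma shows that a small subspace reveals little about $\sigma$, even to an observer who knows $R$.

**Lemma 4.2.** *Let $m>0$, and let $V\subset\mathcal H_j$ be a fixed subspace with $\dim V\le m$. Let $\hat\sigma\in S_R$ be any function of $R$ and $P_V(\sigma+\nu)$. Then*
$$\mathbb E\|\hat\sigma-\sigma\|^2\ge\frac{k}{m+\tau^{-2}} .\tag{4.4}$$
*Moreover, if $\tau^2=1/m$, then*
$$\mathbb P\Big\{\|\hat\sigma-\sigma\|^2\le\frac k{1040\,m}\Big\}<0.44 .\tag{4.5}$$

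*Proof.* Elements of $V\cap\ker\Sigma$ are almost surely orthogonal to both $\sigma$ and $\nu$, so they can be discarded. On their orthogonal complement in $V$, choose a basis $v_1,\dots,v_{m'}$ with $[v_a,\Sigma v_b]=k\delta_{ab}$. Note that $m'\le m$.

The observations are now $[v_a,\sigma]+[v_a,\nu]$, and the noise terms are independent standard normal variables. Conditional on $R$ and the observations, $\sigma$ is therefore Gaussian on $S_R$, with covariance $(F+\tau^{-2}I)^{-1}$, where
$$F=\sum_{a=1}^{m'}(P_{S_R}v_a)(P_{S_R}v_a)^T .$$
By the definition of $\Sigma$,
$$\mathbb E\operatorname{tr}F=\sum_a[v_a,\Sigma v_a]\le km.\tag{4.6}$$
No estimator has smaller mean square error than the conditional mean. The arithmetic–harmonic mean inequality and Jensen's inequality then give
$$\mathbb E\|\hat\sigma-\sigma\|^2\ge\mathbb E\operatorname{tr}(F+\tau^{-2}I)^{-1}\ge\frac{k^2}{\mathbb E\operatorname{tr}F+k\tau^{-2}},$$
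which proves (4.4).

For (4.5), Markov's inequality and (4.6) show that $\operatorname{tr}F\le6km$ with probability at least $5/6$. In that event, at least $q=\lceil k/2\rceil$ eigenvalues of $F$ are at most $12m$. The conditional variance along their eigenvectors is at least $1/(13m)$.

By Anderson's inequality [1], the Gaussian measure of a ball of given radius is largest when the ball is centered at the mean. The conditional probability of the event in (4.5) is thus at most
$$\mathbb P\{\chi_q^2\le q/40\}\le(e/40)^{q/2}<0.27,$$
by the Chernoff bound. Adding $1/6$ gives the claim. ∎

### 4.2. The lower bound

We can now prove the main result.

**Theorem 4.3.** *Let $d\ge2$, $n\ge d^2$ and $1\le r<n$. Set $k=r(n-r)$ for the full problem and $k=r(r+1)/2$ for the core problem. Suppose that a single-pass method satisfies $\dim L'\le m$ almost surely, where $m>0$. If it is $K$-accurate in mean square, then*
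$$m\ge\frac{k\,B_d}{12\,(K+1)^2}.$$
*If it is $K$-accurate, then the same inequality holds with $10^5$ in place of $12$.*

*Proof.* We draw an input of the form
$$f=f_0+z_1^h(\sigma+\nu),$$
with $\sigma,\nu$ as in (4.2) and with $f_0$ determined by $R$. We first choose $S$ and $f_0$ so that the benchmark satisfies
$$\varepsilon\le\|z_1^h\nu\|+\|\rho\|,\tag{4.7}$$
where $\mathbb E\|\rho\|^2$ can be made arbitrarily small for each fixed $\tau$.

For the core problem, let $S$ be spanned by the monomials $x_1^{j-2}x_ax_b$ with $1\le a\le b\le r$. Take $f_0=0$, and let $U$ consist of the first $r$ columns of $R$. Then $z_1^h\sigma$ is a form in $U^Tx$, so (4.7) holds with $\rho=0$.

For the full problem, let $S$ be spanned by the monomials $x_1^{j-2}x_ax_b$ with $1\le a\le r<b\le n$. Then
$$z_1^h\sigma=\sum_{a=1}^rz_1^{d-2}z_a\delta_a$$
for some linear forms $\delta_a$ in $z_{r+1},\dots,z_n$. For $\lambda\ge1$, take
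$$f_0=\lambda^2z_1^d+\lambda z_1^{d-2}\sum_{a=2}^rz_a^2 .$$
In $f_0$, replace $z_1$ by $z_1+\delta_1/(d\lambda^2)$, and $z_a$ by $z_a+\delta_a/(2\lambda)$ for $2\le a\le r$. The resulting form belongs to $\mathcal T_r$. Expanding it gives $f_0+z_1^h\sigma+\rho$, with
$$\|\rho\|\le C_{n,d}(1+\|\sigma\|)^d/\lambda .$$
This proves (4.7), and $\mathbb E\|\rho\|^2\to0$ as $\lambda\to\infty$.

The rest of the proof is the same for both problems. Condition on $L$ and on the internal randomness of the method. With $u=Re_1$, identity (2.1) gives
$$[f-f_0,\varphi]=[\sigma+\nu,\ \ell_u(\partial)^h\varphi]\qquad(\varphi\in L),$$
and $\ell_u(\partial)^h\varphi$ lies in $L'$. Hence $\hat f$ is a function of $R$ and $P_{L'}(\sigma+\nu)$.

Define $\hat\sigma\in S_R$ by requiring $z_1^h\hat\sigma$ to be the orthogonal projection of $\hat f-f_0$ onto $z_1^hS_R$. Lemma 4.2 applies to $\hat\sigma$, with $V=L'$. Lemma 4.1(a) and the triangle inequality give
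$$\tfrac12\sqrt{h!B_d}\;\|\hat\sigma-\sigma\|\le\|\hat f-f_0-z_1^h\sigma\|\le\|\hat f-f\|+\|z_1^h\nu\| .\tag{4.8}$$

Suppose that the method is $K$-accurate in mean square. Take $L^2$ norms in (4.8), and use (4.3), (4.4) and (4.7). Letting $\mathbb E\|\rho\|^2\to0$ yields
$$\frac{h!\,B_d}4\cdot\frac k{m+\tau^{-2}}\le3\,h!\,(K+1)^2 .$$
The first claim follows as $\tau\to\infty$.

Suppose instead that the method is $K$-accurate. Take $\tau^2=1/m$ and fix $\xi>0$. Four events must be excluded:

- the event in (4.5), of probability less than $0.44$;
- $\|z_1^h\nu\|^2>18\,h!$, of probability at most $1/6$ by (4.3);
- $\|\hat f-f\|>K\varepsilon$, of probability at most $1/3$;
- $\|\rho\|>\xi$, whose probability we can make less than $0.05$.

These probabilities sum to less than one. At an outcome that avoids all four events, (4.7) and (4.8) imply
$$\frac{h!\,B_d}{4}\cdot\frac{k}{1040\,m}\le\Big((K+1)\sqrt{18\,h!}+K\xi\Big)^2 .$$
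Letting $\xi\to0$ gives $m\ge kB_d/\big(74880\,(K+1)^2\big)$. ∎

## 5. Upper bounds

We next show that the factor $B_d$ cannot be increased. Both methods in this section use only the values $f(\zeta_1),\dots,f(\zeta_m)$ at independent standard complex Gaussian vectors. Each value is a contraction of size $2$ and multiplicity $1$.

### 5.1. The full problem

We use the following theorem of Lieb and Solovej [17]. Let $\Phi$ be concave on $[0,1]$, and let $\omega$ be uniform on the unit sphere of $\mathbb C^n$. Among complex symmetric tensors of unit Frobenius norm, $\mathbb E\,\Phi(|\langle\mathcal A,\omega^{\otimes d}\rangle|^2)$ is minimized by $\mathcal A=e_1^{\otimes d}$.

Take $\Phi(t)=\sqrt t$. By homogeneity, the same comparison holds with a Gaussian vector in place of $\omega$. Since $\mathbb E|\zeta_1|^d=\Gamma(1+d/2)$ for a single Gaussian coordinate, every complex form $q$ of degree $d$ satisfies
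$$\|q\|\le\sqrt{B_d}\;\mathbb E|q(\zeta)| .\tag{5.1}$$

This inequality lets one evaluation estimate any inner product.

**Lemma 5.1.** *For every $T\in\mathcal H_d$ with $\|T\|=1$, there is a function $w_T:\mathbb C^n\to\mathbb C$ such that, for all $q\in\mathcal H_d$,*
$$\mathbb E\big[w_T(\zeta)q(\zeta)\big]=[q,T],\qquad\mathbb E\big|w_T(\zeta)q(\zeta)\big|^2\le B_d\|q\|^2 .$$

*Proof.* Regard the complex forms of degree $d$ as a subspace of $L^1$ for the Gaussian measure. By (5.1), the functional $q\mapsto[q,T]$ has norm at most $\sqrt{B_d}$ on this subspace. The Hahn–Banach theorem extends it to all of $L^1$ with the same norm. It is therefore represented by a function $w_T$ with $|w_T|\le\sqrt{B_d}$. The second-moment bound follows from (2.1). ∎

We treat a general model set $\mathcal C=\Theta(\mathbb R^k)\subset\mathcal H_d$, where $\Theta$ is a polynomial map of degree at most $\delta\ge1$. The set $\mathcal T_r$ is of this type, with $k=nr+N_r$ and $\delta=d+1$.

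Two standard results control the complexity of such a set.

- *Warren's bound* [25], in the form given in [10]. A family of $t\ge k$ polynomials of degree at most $\delta$ in $k$ variables produces at most $(8e\delta t/k)^k$ sign vectors.
- *The Vapnik–Chervonenkis inequality* [2, Theorem 4.3]. Suppose that a class of events induces at most $\Pi$ patterns on any $2t$ points. Then, for $t$ independent samples, the probability that some event has empirical frequency differing from its probability by $1/4$ or more is at most $4\Pi e^{-t/128}$.

The next lemma adapts the usual argument that bounds packing numbers by counting sign patterns.

**Lemma 5.2.** *Let $0<\xi\le1$. The set $\{(g'-g)/\|g'-g\|:\ g\ne g'\in\mathcal C\}$ has a $\xi$-net $\mathcal N$, consisting of unit forms, with $\log|\mathcal N|\le Ck\log(2\delta/\xi)$.*

*Proof.* Take $J\ge2$ elements of this set with mutual distances greater than $\xi$. For a standard Gaussian $\gamma\in\mathcal H_d$, any two of them have inner products of opposite signs with $\gamma$ with probability at least $\xi/\pi$.

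Let $t=\max\{2k,\lceil2\pi\xi^{-1}\log J\rceil\}$. By a union bound, there are $\gamma_1,\dots,\gamma_t$ that give all $J$ elements different sign vectors. These are sign vectors of the polynomials $[\Theta(\theta')-\Theta(\theta),\gamma_a]$ in $2k$ variables, so
$$J\le(4e\delta t/k)^{2k}.$$
With $y=(\log J)/(2k)$, this gives $e^y\le C'\delta(1+y)/\xi$ for an absolute constant $C'$. Since $1+y\le2e^{y/2}$, we get $y\le2\log(2C'\delta/\xi)$. A maximal separated set is the required net. ∎

The reconstruction in Algorithm 1 compares pairs of candidates through the identity
$$\|f-g\|^2-\|f-g'\|^2=2\big[f-\tfrac12(g+g'),\ g'-g\big].\tag{5.2}$$
To avoid questions of measurability, the candidates may be restricted to a countable dense subset of $\mathcal C$.

> **Algorithm 1** (tournament reconstruction)
>
> **Input:** model set $\mathcal C$, tolerance $\xi$, and values $f(\zeta_i)$ split into an odd number $t$ of blocks $I_1,\dots,I_t$ of length $b$.
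> **Output:** an approximant $\hat f$.
>
> 1. For $T\in\mathcal N$ and $a\le t$, define $E_{T,a}(q)=b^{-1}\sum_{i\in I_a}\operatorname{Re}\big(w_T(\zeta_i)q(\zeta_i)\big)$.
> 2. For $g\ne g'$ in $\mathcal C$, choose $T\in\mathcal N$ within $\xi$ of $(g'-g)/\|g'-g\|$, and set
> $$\Delta(g,g')=2\|g'-g\|\operatorname{median}_aE_{T,a}\big(f-\tfrac12(g+g')\big).$$
> Set $\Delta(g,g)=0$.
> 3. Return a cluster point of a minimizing sequence for $\Psi(g)=\sup_{g'}\Delta(g,g')$, or zero if there is none.

**Theorem 5.3.** *Let $0<\eta\le1$. There is an absolute constant $C$ such that Algorithm 1, with suitable parameters and at most*
$$C\,\eta^{-2}B_d\,k\log(2\delta/\eta)$$
*evaluations, has the following property. For every $f\in\mathcal H_d$, with probability at least $2/3$, it returns $\hat f$ in the closure of $\mathcal C$ with*
$$\|f-\hat f\|\le(1+\eta)\operatorname{dist}(f,\mathcal C).$$

*Proof.* Take $\xi=\eta/8$ and $b=\lceil8B_d/\xi^2\rceil$. Fix $T\in\mathcal N$ and $q=f-\frac12(\Theta(\theta)+\Theta(\theta'))$. Call block $a$ *bad* if
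$$\big(E_{T,a}(q)-[q,T]\big)^2-\xi^2\|q\|^2>0 .$$
By Lemma 5.1 and Chebyshev's inequality, a block is bad with probability at most $1/8$.

For fixed sample points, the left-hand side is a polynomial of degree at most $2\delta$ in the $2k$ variables $(\theta,\theta')$. We apply Warren's bound, the Vapnik–Chervonenkis inequality, and a union bound over $\mathcal N$. For $t\ge k$, the probability that some $(T,\theta,\theta')$ has at least $3t/8$ bad blocks is at most
$$4\,|\mathcal N|\,(16e\delta t/k)^{2k}e^{-t/128}.$$
By Lemma 5.2, this is at most $1/3$ for some odd $t=O(k\log(2\delta/\eta))$. The total number $tb$ of evaluations is as claimed.

Outside this event, every median in step 2 is within $\xi\|q\|$ of $[q,T]$. Replacing $T$ by $(g'-g)/\|g'-g\|$ adds an error of at most $\xi\|q\|$. Write $\alpha=\|f-g\|$ and $\alpha'=\|f-g'\|$. By (5.2) and the parallelogram law,
$$|\Delta(g,g')-(\alpha^2-\alpha'^2)|\le4\xi\,\|g'-g\|\,\|q\|\le2\xi(\alpha^2+\alpha'^2).$$
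Let $\varepsilon=\operatorname{dist}(f,\mathcal C)$. Taking the supremum over $g'$ gives
$$(1-2\xi)\alpha^2-(1+2\xi)\varepsilon^2\le\Psi(g)\le(1+2\xi)\alpha^2-(1-2\xi)\varepsilon^2 .$$
The right inequality shows that $\inf\Psi\le4\xi\varepsilon^2$. The left one then shows that minimizing sequences are bounded, and that their cluster points satisfy
$$\|f-\hat f\|^2\le\frac{1+6\xi}{1-2\xi}\,\varepsilon^2\le(1+\eta)^2\varepsilon^2 .\qquad∎$$

**Remark 5.4.** The proof uses the evaluations only through Lemma 5.1. For a dense standard Gaussian $\gamma\in\mathcal H_d$, the estimator $[q,\gamma][T,\gamma]$ is unbiased and has second moment at most $3\|q\|^2$. Theorem 5.3 therefore holds for dense Gaussian measurements with $B_d$ replaced by $3$. The exponential cost in Theorem 4.3 comes from the structure of the measurements, and not from the approximation problem itself.

### 5.2. The core problem

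Algorithm 1 bounds the number of measurements, but it is not a practical procedure. For the core problem, weighted least squares is enough. Such methods are well established for optimally chosen sample points [6]. Here the points cannot be adapted to $U$, so we adapt only the weights.

For $g\in\mathbb C^r$, let $\phi(g)\in\mathbb C^{N_r}$ be the vector of normalized monomials $g^\alpha/\sqrt{\alpha!}$ with $|\alpha|=d$.

> **Algorithm 2** (weighted core recovery)
>
> **Input:** values $f(\zeta_1),\dots,f(\zeta_m)$ and a matrix $U\in\mathbb R^{n\times r}$ with orthonormal columns.
> **Output:** an approximant $\hat f\in\mathcal T_r$.
>
> 1. Compute $g_i=U^T\zeta_i$.
> 2. Find $\hat c\in\mathbb C^{N_r}$ minimizing $\sum_i\|g_i\|_2^{-d}\,|f(\zeta_i)-c^T\phi(g_i)|^2$ over $c$.
> 3. Return $\hat f(x)=(\operatorname{Re}\hat c)^T\phi(U^Tx)$.

**Theorem 5.5.** *Define*
$$B_{r,d}=\frac{\Gamma(r+d)^2}{d!\,\Gamma(r+d/2)^2}=B_d\prod_{i=1}^{r-1}\Big(\frac{d+i}{d/2+i}\Big)^2\le4^{r-1}B_d .$$
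*If $m\ge8B_{r,d}\log(6N_r)$, then, for every $f$ and $U$, Algorithm 2 satisfies with probability at least $2/3$*
$$\|f-\hat f\|^2\le\Big(1+\frac{24B_{r,d}}m\Big)\|f-f_U\|^2 .$$
*In particular, it is $2$-accurate for the core problem.*

*Proof.* Write $f_U(x)=c^T\phi(U^Tx)$ and $f_\perp=f-f_U$. The normal equations read $G(\hat c-c)=v$, where
$$G=\frac1m\sum_iH_i,\qquad H_i=\frac{\overline{\phi(g_i)}\,\phi(g_i)^T}{\|g_i\|_2^{d}},\qquad v=\frac1m\sum_i\frac{\overline{\phi(g_i)}\,f_\perp(\zeta_i)}{\|g_i\|_2^{d}} .$$
For a standard complex Gaussian $g$, we have $\mathbb E\,\overline{\phi(g)}\phi(g)^T=I$ and $\|\phi(g)\|_2^2=\|g\|_2^{2d}/d!$. The norm of $g$ is independent of its direction. It follows that
$$\mathbb EH_i=\mu I,\qquad\mu=\frac{\Gamma(r+d/2)}{\Gamma(r+d)},\qquad\mathbb EH_i^2=\frac{I}{d!},$$
and $B_{r,d}=1/(d!\,\mu^2)$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have, for $s>0$,
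$$\mathbb Ee^{-sH_i}\preceq e^{-s\mu+s^2/(2\,d!)}I .$$
The matrix Laplace transform bound [24] states that
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iH_i\Big)\le y\Big\}\le e^{sy}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{-sH_i}\Big).$$
With $y=m\mu/2$ and $s=\mu\,d!/2$, it gives
$$\mathbb P\{\lambda_{\min}(G)\le\mu/2\}\le N_r\,e^{-m/(8B_{r,d})}\le1/6 .$$

In coordinates adapted to $U$, every monomial of $f_\perp$ contains a variable orthogonal to the range of $U$. Hence $\mathbb E[f_\perp(\zeta_i)\mid g_i]=0$, and the summands of $v$ are independent and centered. By (2.1),
$$\mathbb E\|v\|_2^2=\frac{\|f_\perp\|^2}{m\,d!}.$$
With probability at least $5/6$, $\|v\|_2^2$ is at most six times its mean. When both bounds hold,
$$\|\hat c-c\|_2^2\le\frac{4\|v\|_2^2}{\mu^2}\le\frac{24B_{r,d}}{m}\|f_\perp\|^2 .$$
The claim follows because $\|f-\hat f\|^2=\|f_\perp\|^2+\|\operatorname{Re}\hat c-c\|_2^2$. ∎

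## 6. Sketch selection for symmetric tensors

We now translate the results into constraints on the design of MLN-type methods. Lemma 3.3 and Theorem 4.3 give the following.

**Corollary 6.1.** *Let $d\ge2$, $n\ge d^2$ and $1\le r<n$. Consider a $K$-accurate single-pass method whose data are contractions of multiplicity at most $\kappa$ and total size at most $m$. Then*
$$m\ge\frac{k\,B_d}{10^5\,\kappa\,(K+1)^2},$$
*where $k=r(n-r)$ for the full problem and $k=r(r+1)/2$ for the core problem.*

For any mixture of shared core sketches and factor sketches $\mathcal A\times_{i=2}^dY^T$, we can take $\kappa=2$. The matrices may have different widths, may be dependent, and may be arbitrarily ill conditioned.

If each contraction uses at most $p$ matrices, the arithmetic–geometric mean inequality gives $\kappa\le(1+d/p)^p$. For fixed $K$, the lower bound is thus $k\,2^{d-o(d)}$ whenever $p=o(d)$. It remains exponential for $p\le\alpha d$ with fixed $\alpha<1$, because $(1+1/\alpha)^\alpha<2$.

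Combining Corollary 6.1 with Theorems 5.3 and 5.5 determines the number of evaluations required.

**Corollary 6.2.** *Let $d\ge2$ and $n\ge\max\{d^2,2r\}$. Consider $2$-accurate single-pass methods whose data are values of $f$ at real or complex points.*

*(a) If $nr\ge N_r$, the least number of values for the full problem satisfies (1.2).*

*(b) For fixed $r$, the least number for the core problem lies between $cB_d$ and $C_rB_d\log d$. For $r=1$, it is $\Theta(2^d/\sqrt d)$.*

Part (b) shows the cost of working in a single pass. If $U$ were known before sketching, $N_r$ values would determine $f_U$ exactly. For $r=1$, one value would be enough.

The upper bounds can also be realized with real sketches, at the price of a factor $d+1$. Indeed, $f(a+\mathrm ib)$ is a linear combination of the $d+1$ entries of the shared sketch with $Y=[a,\ b]$.

Finally, we return to the experiment in [4]. A single real shared sketch of width $s$ has $\dim L'\le(d+1)^{s-1}$. For $n\ge d^2$, Theorem 4.3 then forces the mean square accuracy factor in the core problem to satisfy
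$$K+1\ge\sqrt{\frac{B_d}{12\,(d+1)^{s-1}}}.$$
At fixed width, worst-case exponential growth therefore occurs for every distribution of $Y$, Gaussian included, and for every reconstruction.

## 7. Conclusions

A symmetric Tucker tensor of fixed rank has polynomially many parameters, but a quasi-optimal approximation cannot be obtained in one pass from a polynomial number of shared-sketch entries. For $n\ge\max\{d^2,2r\}$ and $nr\ge N_r$, the cost is of order $2^d/\sqrt d$ evaluations per parameter, up to a factor $\log d$. The same quantity $B_d$ appears in the lower bound as a ratio of norms of products, and in the upper bound as the sharp constant between the $L^1$ and $L^2$ norms of a form.

The results have some limits. The constants are not optimized, so the bounds mainly describe growth with the order. The lower bounds concern nonadaptive measurements, and Corollary 6.1 gives nothing useful when all $d$ modes of a contraction use different matrices. It also does not cover a dense factor sketch $\mathcal A_1X$, except when that sketch serves only to supply the subspace in the core problem.

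Three questions remain open: whether the factor $\log d$ in (1.2) can be removed, what the exact cost is when the core has more parameters than the factor, and how many evaluations an efficient reconstruction needs for the full problem.

## References

[1] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc., 6 (1955).

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] A. Bucci and B. Hashemi, *A sequential multilinear Nyström algorithm for streaming low-rank approximation of tensors in Tucker format*, arXiv:2407.03849.

[4] A. Bucci and L. Robol, *A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format*, arXiv:2309.02877.

[5] Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park, *Nyström method for symmetric indefinite matrices*, arXiv:2608.20531.

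[6] A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math., 3 (2017).

[7] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000).

[8] J. Depersin, *Robust subgaussian estimation with VC-dimension*, arXiv:2004.11734.

[9] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[10] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, 18 (1995).

[11] B. Hao, A. Zhang, and G. Cheng, *Sparse and low-rank tensor estimation via cubic sketchings*, IEEE Trans. Inform. Theory, 66 (2020).

[12] C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth, *Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements*, arXiv:2308.13709.

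[13] H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nature Physics, 16 (2020).

[14] R. Jin, J. Kileel, T. G. Kolda, and R. Ward, *Scalable symmetric Tucker tensor decomposition*, arXiv:2204.10824.

[15] E. C. Kızıldağ, *Information-theoretic guarantees for recovering low-rank tensors from symmetric rank-one measurements*, arXiv:2502.05134.

[16] G. Lecué and M. Lerasle, *Robust machine learning by median-of-means: theory and practice*, Ann. Statist., 48 (2020).

[17] E. H. Lieb and J. P. Solovej, *Proof of the Wehrl-type entropy conjecture for symmetric SU(N) coherent states*, Comm. Math. Phys., 348 (2016).

[18] G. Lugosi and S. Mendelson, *Risk minimization by median-of-means tournaments*, J. Eur. Math. Soc., 22 (2020).

[19] R. A. Meyer, W. Swartworth, and D. P. Woodruff, *Understanding the Kronecker matrix-vector complexity of linear algebra*, arXiv:2502.08029.

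[20] Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392.

[21] N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity, 6 (1996).

[22] E. Price and D. P. Woodruff, *(1+ε)-approximate sparse recovery*, Proc. FOCS, 2011.

[23] Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, SIAM J. Math. Data Sci., 2 (2020).

[24] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[25] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).
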